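# Exact Training Dynamics of Three-Layer Linear Networks from Random Initialization: Learning Curves, Plateaus, and Spectral Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve gradient flow in three-layer linear networks without assuming small, balanced or aligned weights. For one output and one training input, at any width and from any initialization, the output is given, after a change of time, by the third logarithmic derivative of an explicit Fredholm determinant. For random initialization and isotropic data, this yields exact learning curves at every richness once width and dataset size are large compared to the input dimension. In that limit, with one output, the learning curve determines the singular value distribution of the initial hidden matrix. For Gaussian weights we also find the exact richness above which training creates a spectral outlier. When width and dataset size are proportional to the input dimension, away from the interpolation threshold, the first zero of the determinant gives the length of the single-output loss plateau in the limit of large richness.

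## 1. Introduction

Bordelon & Pehlevan (2025) describe the training of randomly initialized deep linear networks by a dynamical mean field theory (DMFT). Its equations couple two-time correlation and response functions and are integrated numerically. Explicit solutions are known for two layers, and for deeper networks with balanced or aligned weights. Three layers is the first depth at which a large random matrix sits between two trained layers. The error signal passes through this matrix in both directions, creating memory that persists at infinite width.

***Can these dynamics be solved exactly in the presence of a random hidden matrix, and how much does the learning curve reveal about that matrix?***

We answer both questions for three layers trained by gradient flow, in the regimes below. The key observation is that the sum of the squared norms of the two outer layers is the potential of a Schrödinger operator whose spectral data can be read off the initial weights.

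- For one output and one training input, we solve the dynamics from every initialization at every width (Theorem 1).
- For random initialization and isotropic data, with width and dataset size much larger than the input dimension, we obtain the learning curve for any fixed number of outputs and any richness (Theorem 2).
- For one output at proportional width and data, away from the interpolation threshold, we compute the length of the loss plateau as the richness diverges (Theorem 3).
- For one output in the regime of Theorem 2, we locate the outlier transition of a Gaussian hidden layer (Theorem 4). We also recover the initial spectrum from the learning curve, and show that orthogonal initialization has the largest cumulative loss at a given mean square singular value (Corollary 5).

### 1.1. Related Works

**Exact Solutions for Linear Networks.** Saxe et al. (2014) solve deep networks with decoupled, balanced modes. Riccati solutions for two layers go back to Fukumizu (1998), and Dominé et al. (2024) extend them to imbalances proportional to the identity. Kunin et al. (2024) solve an unbalanced single hidden neuron. Yarotsky et al. (2026) obtain explicit flows for tensor decompositions by summing diagrams. We know of no earlier explicit solution for three layers at order-one random initialization.

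**Dynamics from Random Initialization.** Bordelon & Pehlevan (2022) reduce the infinite-width DMFT to a scalar equation for two layers and whitened data. The closest work is Chizat et al. (2022), who identify the three-layer limit with an infinite system of nonlinear ODEs and prove that it converges, without solving it. Lauditi et al. (2026) study spectral outliers using DMFT. The early phase of rich training is studied by Atanasov et al. (2022).

**Integrable Systems.** Our tools are classical. Equation (2) below is a block reduction of the integrable system $X'=Y^2$, $Y'=X^2$ (Mikhailov & Sokolov, 2000), and its second-order form is the system of Garnier (1919). The recursion (A.2) is the series form of the $A$-equation of Simon (1999), and also occurs for reflectionless potentials (Marchenko, 1991). The kernel in (4) has the form introduced by Gelfand & Levitan (1951), and determinant formulas for potentials appear in Dyson (1976). Our contribution is to express the spectral data through the network weights in a form that survives the large-width limit, and to derive the consequences for training. The proofs do not assume these results.

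## 2. Three-Layer Linear Network with Random Data

The network has input dimension $D$, width $N$, $n$ outputs and richness $\gamma_0>0$:
$$f(x)=\gamma_0^{-1}A^\top BCx,\qquad A\in\mathbb R^{N\times n},\quad B\in\mathbb R^{N\times N},\quad C\in\mathbb R^{N\times D}.$$
For $n=1$ this is the $L=2$ model of Bordelon & Pehlevan (2025), with each weight divided by $\sqrt N$. Gradient flow on $P$ examples is
$$\dot A=BCH^\top,\quad \dot B=AHC^\top,\quad \dot C=B^\top AH,\qquad H=\frac{\gamma_0}{P}\sum_{i=1}^P\big(y_i-f(x_i)\big)x_i^\top. \tag{1}$$
It conserves $BB^\top-AA^\top$ and $B^\top B-CC^\top$ (Du et al., 2018).

### 2.1. Exact Dynamics of a Single Mode

Suppose first that $n=1$ and the training set is one unit vector $x$. Put $a=A$, $c=Cx$ and $ds/dt=Hx$. With primes denoting $d/ds$,
$$a'=Bc,\qquad B'=ac^\top,\qquad c'=B^\top a. \tag{2}$$
Write $F=\langle a,Bc\rangle$ and $u=|a|^2+|c|^2$, so that $u'=4F$. For large $|k|$ define
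$$R_a=\langle a,(k^2-BB^\top)^{-1}a\rangle,\quad R_b=\langle a,(k^2-BB^\top)^{-1}Bc\rangle,\quad R_c=\langle c,(k^2-B^\top B)^{-1}c\rangle,$$
and expand
$$\rho(k):=k\sqrt{(1+R_a)(1+R_c)}-k+R_b=\sum_{j\ge0}m_jk^{-j-1}, \tag{3}$$
where the square root tends to $1$ at infinity. Then $m_0=u/2$ and $m_1=F$. From the initial values of the $m_j$, form
$$m(x)=\sum_{j\ge0}m_j(0)\frac{x^j}{j!},\qquad G(x,y)=\frac12\int_{|x-y|}^{x+y}m(v)\,dv,\qquad \tau(s)=\det(I-G)_{L^2(0,s)}. \tag{4}$$

**Theorem 1.** *For every initial condition of (2), including rectangular $B$, the Fredholm determinant $\tau$ extends to an entire function. The solution exists exactly on the largest interval around $0$ on which $\tau>0$. There,*
$$\boxed{\,u=-2(\log\tau)'',\qquad F=-\tfrac12(\log\tau)'''.\,} \tag{5}$$
*Let $\vartheta(s,\lambda)$ and $\varphi(s,\lambda)$ solve $\psi''=(\lambda+u)\psi$ with initial data $(\psi,\psi')=(1,0)$ and $(0,1)$, respectively. With $M=B_0B_0^\top-a_0a_0^\top$ and $\tilde M=B_0^\top B_0-c_0c_0^\top$, the weights are*
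$$a=\vartheta(s,M)a_0+\varphi(s,M)B_0c_0,\qquad c=\vartheta(s,\tilde M)c_0+\varphi(s,\tilde M)B_0^\top a_0,\qquad B=B_0+\int_0^s ac^\top. \tag{6}$$

The proof is in Appendix A.

### 2.2. Learning Curves at Large Width and Data

From now on we make the following assumptions.

- **Data.** The inputs are $x_i\sim\mathcal N(0,I_D)$, and $y_i=W_\star x_i+\sigma\epsilon_i$ with standard Gaussian noise. The teacher has fixed singular values $\omega_1,\dots,\omega_n$, where $n\le D$ is fixed. When $n=1$ we take $\omega_1=1$.
- **Initialization.** The three matrices and the data are independent. The entries of $A$ and $C$ are i.i.d. $\mathcal N(0,1/N)$. With probability tending to one, $\|B\|$ is bounded by a constant. The empirical law of the singular values of $B$, symmetrized about zero, converges in probability to a deterministic law $\mu$.

In the rest of the main text, $\tau,u,F$ are the functions (4)–(5) built from
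$$m(x)=\int e^{x\lambda}\,d\mu(\lambda).$$
Let $s_*$ be the first positive zero of $\tau$. Appendix B shows that $s_*<\infty$ and that $F$ increases from $0$ to $\infty$ on $[0,s_*)$.

**Theorem 2.** *Fix $\gamma_0$, and let $N\to\infty$ with $D/N\to0$ and $D/P\to0$. The excess test loss $\|W_\star-\gamma_0^{-1}A^\top BC\|_F^2$ converges in probability, uniformly on bounded time intervals, to*
$$\mathcal E(t)=\sum_{j=1}^n\Big(\omega_j-\frac{F(s_j(t))}{\gamma_0}\Big)^2,\qquad \dot s_j=\gamma_0\omega_j-F(s_j),\quad s_j(0)=0. \tag{7}$$

One function $F$ therefore gives every learning curve, from lazy to rich, by quadrature.

**Gaussian Hidden Layer.** If $B$ has i.i.d. $\mathcal N(0,1/N)$ entries, then $\mu$ is the semicircle law on $[-2,2]$. Hence $m(x)=I_1(2x)/x$, with $I_1$ the modified Bessel function, and
$$\tau(s)=1-\frac{s^2}{2}-\frac{s^4}{8}-\frac{7s^6}{240}-\frac{3s^8}{896}+\cdots,\qquad F(s)=3s+8s^3+\frac{61}{5}s^5+\frac{320}{21}s^7+\cdots.$$
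Numerically, $s_*\approx1.168$. Decimal values in this paper are uncertified numerical evaluations and are not used in any proof.

**Orthogonal Hidden Layer.** Here $m(x)=\cosh x$. Formula (A.3) gives $\tau(s)=\cosh s-s\sinh s$, so $s_*\tanh s_*=1$ and $s_*\approx1.200$.

**Correlation Functions.** For $n=1$ and Gaussian $B$, the limit in Theorem 2 also gives the two-time order parameters. Put $s=s_1(t)$ and $\tilde s=s_1(\tilde t)$. The readout overlap $\langle A(t),A(\tilde t)\rangle$, called $C_g^2$ in the DMFT, converges to
$$\frac34\vartheta(s,-\tfrac12)\vartheta(\tilde s,-\tfrac12)+\int_0^4\left[\frac{\vartheta(s,\lambda)\vartheta(\tilde s,\lambda)}{1+2\lambda}+\varphi(s,\lambda)\varphi(\tilde s,\lambda)\right]\frac{\sqrt{\lambda(4-\lambda)}}{2\pi}\,d\lambda. \tag{8}$$
The overlap $C_g^1$ of $B^\top A$ converges to $\partial_s\partial_{\tilde s}$ of this expression.

## 3. The Rich Limit at Proportional Width and Data

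When $N/D$ and $P/D$ stay finite, the direction of $H$ changes during training. At large richness, however, it stays essentially fixed until the loss begins to fall. Theorem 1 therefore governs the plateau.

**Theorem 3.** *Let $n=1$ and $D\to\infty$, with $N/D\to\nu\in(0,\infty)$, $P/D\to\alpha\in(0,\infty)\setminus\{1\}$, and $\gamma_0\to\infty$ at any rate. For fixed $s\ge0$, put*
$$t=\frac{s}{\gamma_0\sqrt{1+(1+\sigma^2)/\alpha}}.$$
*The training loss $\hat{\mathcal L}=P^{-1}\sum_i(y_i-f(x_i))^2$ satisfies, in probability,*
$$\hat{\mathcal L}(t)\longrightarrow\begin{cases}1+\sigma^2,&s<s_*,\\ \sigma^2(1-1/\alpha)_+,&s>s_*.\end{cases}$$

For a given $\mu$, the plateau length does not depend on $\nu$. It is shorter for smaller or noisier datasets. The proof is in Appendix C.

## 4. Hidden Layer Spectra & Learning Curves

This section concerns one output in the limit of Theorem 2. Proofs are in Appendix D.

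**Emergence of an Outlier.** For Gaussian $B$ and $k\ge2$, let $\psi_k$ solve
$$\psi_k''=(k^2+u)\psi_k,\qquad \psi_k(0)=1,\qquad \psi_k'(0)=-\tfrac12\big(3k-\sqrt{k^2-4}\big).$$

**Theorem 4.** *For Gaussian $B$, the function $\psi_2$ has exactly one zero $s_c$ in $(0,s_*)$. At each fixed time $t$, the largest singular value of $B(t)$ converges in probability to*

- *$2$, if $s_1(t)\le s_c$;*
- *the unique $k>2$ with $\psi_k(s_1(t))=0$, if $s_1(t)>s_c$.*

*The second singular value converges to $2$. In particular, an outlier appears at some finite time if and only if $\gamma_0>\gamma_c:=F(s_c)$.*

Numerically, $s_c\approx0.474$ and $\gamma_c\approx2.67$.

**Dependence on the Initial Spectrum.** The initial tangent kernel depends on $\mu$ only through its second moment. At positive richness, the learning curve depends on all of $\mu$.

**Corollary 5.**

1. *For any known $\gamma_0>0$ and any $t_0>0$, the curve $\mathcal E$ on $[0,t_0]$ determines $\mu$.*
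2. *The plateau constant $s_*$ and the cumulative loss $\int_0^\infty\mathcal E\,dt$ are nonincreasing in the even moments of $\mu$. Among laws with second moment one, orthogonal initialization maximizes both.*

## Discussion

For three layers and one mode, the effect of the initial weights on the output is encoded in the single function $\rho(k)$. Computing the learning curve is an inverse spectral problem, and recovering the initial spectrum is the corresponding direct problem.

**Limitations and Future Directions.** All results concern gradient flow. At finite $\nu$ and $\alpha$ we solve only the rich limit, and the general DMFT remains unsolved.

Formula (5) cannot hold for all initializations at greater depth. A scalar network with $L+1$ equal weights obeys $w'=w^L$, so $w^2$ diverges as $(s_*-s)^{-2/(L-1)}$. The second logarithmic derivative of an entire function has only double poles, which forces $L=2$. Deeper Gaussian networks may still have exact solutions of another form.

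## A. Derivation of the Exact Solution

We show that the Taylor coefficients of both sides of (5) are universal polynomials in the $m_j(0)$. We then check that these polynomials agree on an open set.

### A.1. A Closed Equation for $\rho$

Put $Z=(k^2-BB^\top)^{-1}$ and $d=Bc$. Equation (2) gives
$$a'=d,\qquad d'=|c|^2a+BB^\top a,\qquad Z'=Z(ad^\top+da^\top)Z.$$
Hence $R_a'=2R_b(1+R_a)$. The exchange $(a,B,c)\mapsto(c,B^\top,a)$ preserves (2) and $R_b$, so $R_c'=2R_b(1+R_c)$.

Using $\langle d,Zd\rangle=k^2R_c-|c|^2$ and $\langle a,ZBB^\top a\rangle=k^2R_a-|a|^2$, we also get
$$R_b'=(1+R_a)(k^2R_c-|c|^2)+R_b^2+|c|^2R_a+k^2R_a-|a|^2.$$
With $r=\sqrt{(1+R_a)(1+R_c)}$, these equations become
$$r'=2R_br,\qquad R_b'=k^2r^2+R_b^2-k^2-u.$$
Thus $w_\pm=R_b\pm kr$ both satisfy
$$w_\pm'=w_\pm^2-k^2-u. \tag{A.1}$$
Since $\rho=w_+-k$, we have $\rho'=2k\rho+\rho^2-u$. The function $\rho$ is analytic near $k=\infty$, locally uniformly in $s$. Comparing coefficients gives
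$$m_j'=2m_{j+1}+\sum_{p+q=j-1}m_pm_q. \tag{A.2}$$
By induction, the $j$th derivative of $m_0$ at zero is a universal polynomial in $m_0(0),\dots,m_j(0)$, with nonnegative coefficients.

### A.2. The Determinant

Cauchy's estimate gives $|m_j(0)|\le K^{j+1}$, where $K$ depends only on a bound for $|a_0|$, $\|B_0\|$ and $|c_0|$. After rescaling to $[0,1]$, the kernel in (4) is
$$G_s(\xi,\zeta)=\sum_{j\ge0}m_j(0)\,s^{j+2}\,\frac{(\xi+\zeta)^{j+1}-|\xi-\zeta|^{j+1}}{2(j+1)!}.$$
It is entire in $s$. By Hadamard's inequality, the series
$$\tau(s)=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{[0,1]^l}\det\big[G_s(\xi_p,\xi_q)\big]_{p,q=1}^l\,d\xi$$
converges locally uniformly. Three facts follow.

- The function $\tau$ is entire, with $\tau(0)=1$ and $\tau'(0)=0$.
- Each Taylor coefficient of $\log\tau$ is a universal polynomial in finitely many $m_j(0)$.
- If the $m_j(0)$ converge under a common bound $K^{j+1}$, then $\tau$ and all its derivatives converge locally uniformly.

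### A.3. Symmetric Initial Conditions

Suppose $B_0=B_0^\top$ and $a_0=c_0$. The flow preserves this symmetry. Formula (3) reduces to $\rho=\langle a,(k-B)^{-1}a\rangle$, so $m(x)=\langle a_0,e^{xB_0}a_0\rangle$.

The conservation law reads $B'=aa^\top=B^2-M$. Let $U'=-BU$ with $U(0)=I$. Then $U''=MU$ and $U'(0)=-B_0$. Define, by their power series,
$$S(x)=\frac{\sinh(x\sqrt M)}{\sqrt M},\qquad S_0(x)=\frac{\sinh(xB_0)}{B_0}.$$
It follows that $U=S'-SB_0$. We claim
$$\tau(s)=e^{s\operatorname{tr}B_0}\det\big(S'(s)-S(s)B_0\big). \tag{A.3}$$

Evaluating the integral in (4) gives
$$G(x,y)=a_0^\top S_0(x)e^{yB_0}a_0-\mathbf 1_{y<x}\,a_0^\top S_0(x-y)a_0.$$
Write this as $G=JE-V$, where $V$ is the Volterra term and
$$(Jv)(x)=a_0^\top S_0(x)v,\qquad Eg=\int_0^se^{yB_0}a_0\,g(y)\,dy.$$
The kernel of $V$ is continuous and vanishes for $y\ge x$, so $\det(I+V)=1$.

Since $S''=B_0^2S-a_0a_0^\top S$, Duhamel's formula gives
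$$S(x)+\int_0^xS_0(x-y)a_0a_0^\top S(y)\,dy=S_0(x).$$
Therefore $((I+V)^{-1}Jv)(x)=a_0^\top S(x)v$. Multiplicativity of Fredholm determinants and Sylvester's identity yield
$$\tau(s)=\det\big(I-E(I+V)^{-1}J\big)=\det\Big(I-\int_0^se^{yB_0}a_0a_0^\top S(y)\,dy\Big).$$
The last matrix equals $e^{sB_0}(S'(s)-B_0S(s))$, because the two have the same derivative and both equal $I$ at zero. Transposing $S'-B_0S$ proves (A.3).

Liouville's formula for $\det U$ now gives $(\log\tau)'=\operatorname{tr}B_0-\operatorname{tr}B(s)$. Hence $(\log\tau)''=-|a|^2=-u/2$.

The orthogonal example in Section 2.2 is (A.3) with $B_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $a_0=(1,0)^\top$.

### A.4. General Initial Conditions

Fix $j$ and distinct reals $\lambda_0,\dots,\lambda_j$. Take $B_0=\operatorname{diag}(\lambda_i)$ and $a_0=c_0=(\sqrt{p_i})_i$ with all $p_i>0$. Then $m_l(0)=\sum_ip_i\lambda_i^l$. The Vandermonde matrix is invertible, so the vectors $(m_0(0),\dots,m_j(0))$ fill an open subset of $\mathbb R^{j+1}$.

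By A.3, the universal polynomials for the Taylor coefficients of $u$ and of $-2(\log\tau)''$ agree on such sets. They are therefore identical, and (5) holds near zero for every initialization.

The solution of (2) is real analytic. Consequently
$$\tau(s)=\exp\Big(-\frac12\int_0^s(s-v)u(v)\,dv\Big)>0$$
throughout its interval of existence. If $\tau$ were nonzero at a finite endpoint, then $u$ would stay bounded there. So would $a$, $c$ and $B$, and the solution would extend. This identifies the interval.

Finally, conservation of $M$ gives $a''=|c|^2a+BB^\top a=(M+u)a$. Likewise $c''=(\tilde M+u)c$. Diagonalizing $M$ and $\tilde M$ proves (6). ∎

## B. The Large Width Limit

Here and below, convergence of random quantities is in probability.

### B.1. One Mode

Start (2) from $B_0$ and independent $a_0,c_0\sim\mathcal N(0,I/N)$. Denote its observables by $u_N,F_N$.

For a bounded matrix $Q$ independent of these vectors, the forms $\langle a_0,Qa_0\rangle$, $\langle c_0,Qc_0\rangle$ and $\langle a_0,Qc_0\rangle$ have conditional variance $O(1/N)$. Thus at $s=0$, coefficient by coefficient,
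$$R_a,R_c\to\int\frac{d\mu(\lambda)}{k^2-\lambda^2},\qquad R_b\to0,\qquad \rho\to\int\frac{d\mu(\lambda)}{k-\lambda}.$$
The last limit uses the symmetry of $\mu$. By A.2 and Theorem 1, the solution exists on any given compact subset of $[0,s_*)$ with probability tending to one. There $u_N\to u$ and $F_N\to F$ uniformly, with all derivatives.

The difference $|a|^2-|c|^2$ is conserved and tends to zero. Since
$$F_N'=|Bc|^2+|a|^2|c|^2+|B^\top a|^2,$$
we obtain $u''=4F'\ge u^2$, with $u(0)=2$ and $F(0)=0$. So $F$ is strictly increasing, and $u$ cannot stay finite for all $s>0$. Hence $s_*<\infty$. By (5), $F$ has a pole there.

### B.2. Proof of Theorem 2

By rotational invariance, take $W_\star=[\operatorname{diag}(\omega_j),0]$. For $j\le n$, let $(a_j,B_j,c_j)$ solve (2), starting from $B(0)$ and the $j$th columns of $A(0)$ and $C(0)$. Let $C_\perp$ consist of the remaining columns of $C(0)$. Evaluate mode $j$ at the deterministic time $s_j(t)$ of (7), and set
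$$\bar A=[a_1,\dots,a_n],\qquad \bar C=[c_1,\dots,c_n,C_\perp],\qquad \bar B=B(0)+\sum_j\big(B_j-B(0)\big).$$
Since $s_j(t)\le F^{-1}(\gamma_0\omega_j)<s_*$, B.1 bounds the operator norms of these matrices with probability tending to one.

We first show that the modes decouple. By Grönwall's inequality and Cauchy's estimate, the series in $\lambda$ for $\vartheta,\varphi$ and their first $s$-derivatives converge on bounded sets, uniformly in $N$ and $s$. By (6), each of $a_j,a_j',c_j,c_j'$ is therefore, to any fixed accuracy, a bounded linear combination of finitely many vectors. Each such vector is an alternating product of $B(0)$ and $B(0)^\top$ applied to $a_j(0)$ or $c_j(0)$.

Two such vectors from different modes have inner product $O_{\mathbb P}(N^{-1/2})$. Each such vector $v$ is independent of $C_\perp$, so $|C_\perp^\top v|=O_{\mathbb P}(\sqrt{D/N})$. Using $B_j-B(0)=\int a_jc_j^\top$, we obtain, uniformly in $t$,
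$$\bar Bc_j=a_j'+o(1),\qquad \bar B^\top a_j=c_j'+o(1),\qquad \bar A^\top\bar B\bar C=[\operatorname{diag}F(s_j),0]+o(1).$$

The empirical covariance $\hat\Sigma$ satisfies $\|\hat\Sigma-I\|=O_{\mathbb P}(\sqrt{D/P})$, and $\|P^{-1}\sum_i\epsilon_ix_i^\top\|_F$ obeys the same bound. At the barred weights, therefore,
$$H=[\operatorname{diag}(\dot s_j),0]+o(1).$$
So the barred weights satisfy (1) up to an error that is $o(1)$ in Frobenius norm, and they have the correct initial values.

On sets of bounded operator norm, the vector field (1) is Lipschitz in Frobenius norm, uniformly in the dimensions. Grönwall's inequality shows that the true and barred weights differ by $o(1)$ on bounded time intervals. This proves (7). ∎

### B.3. Proof of (8)

Put $z=k^2$. At $s=0$, the Sherman–Morrison formula gives
$$\langle a,(z-M)^{-1}a\rangle=\frac{R_a}{1+R_a},\qquad \langle a,(z-M)^{-1}Bc\rangle=\frac{R_b}{1+R_a},$$
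$$\langle Bc,(z-M)^{-1}Bc\rangle=zR_c-|c|^2-\frac{R_b^2}{1+R_a}.$$
For Gaussian $B$, these tend to $g/(1+g)$, $0$ and $zg-1$, where $g=(1-\sqrt{1-4/z})/2$.

The third limit is the Stieltjes transform of the density $\sqrt{\lambda(4-\lambda)}/(2\pi)$ on $[0,4]$. The first has this density divided by $1+2\lambda$, together with an atom of mass $3/4$ at $-1/2$. Inserting these spectral measures into (6) and using B.2 gives (8). The same calculation applies to $c$, and $B^\top a=c'$ gives the claim for $C_g^1$. ∎

## C. Length of the Plateau

We prove Theorem 3. Write $a=A$, $b=P^{-1}\sum_iy_ix_i$ and $w=C^\top B^\top a$. Flow (1) is gradient ascent on
$$Q=\gamma_0\langle b,w\rangle-\tfrac12\langle w,\hat\Sigma w\rangle,\qquad\text{and}\qquad \hat{\mathcal L}=\frac1P\sum_iy_i^2-\frac{2Q}{\gamma_0^2}.$$
It exists for all time because $Q$ is bounded above. Gaussian moment calculations give
$$\frac1P\sum_iy_i^2\to1+\sigma^2,\qquad |b|^2\to1+\frac{1+\sigma^2}{\alpha},\qquad \hat{\mathcal L}_{\min}\to\sigma^2(1-1/\alpha)_+.$$
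The extreme nonzero eigenvalues of $\hat\Sigma$ tend to $(1\pm\alpha^{-1/2})^2>0$ (Bai & Yin, 1993). We use the clock $s=\gamma_0|b|t$. Since $\hat{\mathcal L}$ is monotone, it suffices to prove the theorem in this clock. Below, $K$ and $\kappa$ are positive constants independent of $D$ and $\gamma_0$.

**Before $s_*$.** In this clock, the vector field is $\nabla\langle b/|b|,w\rangle+O(1/\gamma_0)$ on sets of bounded operator norm. Its leading part is (2) with $c=Cb/|b|$, and it leaves the rest of $C$ fixed. Since $b$ is independent of the weights, B.1 applies. For any $\bar s<s_*$, Grönwall's inequality gives
$$Q(\bar s)/\gamma_0=|b|F(\bar s)+o(1).$$
In particular, $\hat{\mathcal L}(\bar s)\to1+\sigma^2$.

**After $s_*$.** Put $q=|a|^2$. The conservation laws give, at all times,
$$\|B\|^2,\ \|C\|^2\le q+K,\qquad |B^\top a|^2\ge q^2-Kq.$$
The nondecreasing quantity $X=Q/\gamma_0$ satisfies $X\le|b|(q+K)^{3/2}$. Hence $|B^\top a|^2\ge\kappa X^{4/3}$ once $X$ exceeds a fixed constant.

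The vector $H^\top=\gamma_0b-\hat\Sigma w$ lies in the range of $\hat\Sigma$, so
$$|H|^2\ge\kappa\gamma_0^2\big(\hat{\mathcal L}-\hat{\mathcal L}_{\min}\big).$$
Also $\dot Q\ge\|\dot C\|_F^2=|B^\top a|^2|H|^2$.

Fix $\delta>0$ and take $\bar s$ close to $s_*$. From time $\bar s$ on, as long as $\hat{\mathcal L}-\hat{\mathcal L}_{\min}\ge\delta$, these bounds give
$$dX/ds\ge\kappa\delta X^{4/3}.$$
Because $X$ stays finite, this can last for at most $3/(\kappa\delta X(\bar s)^{1/3})$ units of $s$. That bound tends to zero when $D\to\infty$ and then $\bar s\uparrow s_*$, since $F(\bar s)\to\infty$. Thus $\hat{\mathcal L}(s)-\hat{\mathcal L}_{\min}\to0$ for each $s>s_*$. ∎

## D. Spectral Consequences

### D.1. Proof of Theorem 4

By B.2 it suffices to consider (2) at a fixed $s<s_*$. We have
$$BB^\top=B_0B_0^\top-a_0a_0^\top+aa^\top.$$
The three largest eigenvalues of $B_0B_0^\top$ tend to $4$. By interlacing, so does the second eigenvalue of $BB^\top$.

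Fix $k>2$. With probability tending to one, $k^2>\|B_0\|^2\ge\lambda_{\max}(M)$. On this event, $\|B(s)\|>k$ exactly when
$$p_N(k,s):=1-\langle a(s),(k^2-M)^{-1}a(s)\rangle<0.$$
For small $s$, Sherman–Morrison gives $p_N=1/(1+R_a)$. Hence $p_N'=-2R_bp_N=-(w_++w_-)p_N$.

The derivation of (A.1) applies at this $k$ for small $s$. It shows that $\psi_\pm=\exp(-\int_0^sw_\pm)$ solve $\psi''=(k^2+u_N)\psi$. Continue them as solutions of this linear equation. By analyticity,
$$p_N(k,s)=p_N(k,0)\,\psi_+(s)\psi_-(s)$$
on the whole interval of existence.

As $N\to\infty$, we have $w_\pm(0)\to\pm\frac12(3k-\sqrt{k^2-4})$. Thus $\psi_+\to\psi_k$. The limit of $\psi_-$ has positive initial value and slope, so it stays positive. Therefore $p_N$ converges to a function $p(k,s)$ with the sign of $\psi_k(s)$. The product formula extends $p$ continuously to $k=2$, with the same sign property.

Since $M\succeq-|a_0|^2I$ and $|a|^2\to u/2\ge1$, the definition of $p_N$ gives, for $2<k<\tilde k$,
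$$p(\tilde k,s)-p(k,s)\ge\frac{\tilde k^2-k^2}{(\tilde k^2+1)^2},\qquad \frac{u(s)}{2(k^2+1)}\le1-p(k,s)\le\frac{u(s)}{2(k^2-4)}.$$
So $p(\cdot,s)$ increases strictly to $1$. It has a zero above $2$ exactly when $\psi_2(s)<0$, and that zero is then the limit of $\|B(s)\|$. Otherwise the limit is $2$.

As $s\uparrow s_*$, we have $u\to\infty$, so the second bound forces $\psi_2$ to become negative. Because $4+u>0$, it stays negative after its first zero $s_c$. Finally, $s_1(t)$ increases to $F^{-1}(\gamma_0)$, so it exceeds $s_c$ at some finite time exactly when $\gamma_0>F(s_c)$. ∎

### D.2. Proof of Corollary 5

By (7),
$$s_1(t)=\gamma_0\int_0^t\sqrt{\mathcal E},\qquad F(s_1(t))=\gamma_0\big(1-\sqrt{\mathcal E(t)}\big).$$
The curve thus determines $F$ near zero, and hence $m_0(s)=1+2\int_0^sF$. By (A.2), the $j$th derivative of $m_0$ at zero is $2^jm_j(0)$ plus a polynomial in the lower moments. All moments $m_j(0)$ of $\mu$ are therefore determined recursively. They determine $\mu$, which has compact support.

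For the second claim, recall that the odd moments vanish. By A.1, the Taylor coefficients of $F$ are nonnegative and nondecreasing in the even moments. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence, so that radius is $s_*$. Increasing the moments therefore cannot increase $s_*$, and cannot decrease $F$ on the common domain. Changing variables in (7) gives
$$\int_0^\infty\mathcal E(t)\,dt=\frac1{\gamma_0^2}\int_0^{s_*}\big(\gamma_0-F(s)\big)_+\,ds,$$
so the cumulative loss cannot increase either.

If the second moment is one, Jensen's inequality makes every even moment at least one. Orthogonal initialization attains equality for all of them. ∎
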